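\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dr}{\mathcal{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1. (#2)}\ }
\allowdisplaybreaks

\begin{document}
\title{Worst-case complexity of the monotone iteration for stochastic Riccati equations with regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Luo solved the matrix-valued stochastic Riccati system of a linear-quadratic problem with regime switching by a monotone iteration that decouples the regimes. They proved convergence, without a rate, when $DR^{-1}D^{\top}$ is small. We determine the worst-case speed of this iteration. Consider problems with bounded coefficients, nonnegative state weights, a uniformly positive control weight $R$ and no cross term. Fix the horizon and a bound on the switching rates, the uncontrolled dynamics and the state weights. Let $\|DR^{-1}D^{\top}\|\le\sigma$ and $\|BR^{-1}B^{\top}\|\le\beta$, with arbitrary $\sigma\ge0$ and $\beta\ge1$. Over all dimensions and all numbers of regimes, the worst error after $k$ steps lies between two expressions of the form $\mathrm{const}\cdot(1+\mathrm{const}\cdot y_k)^{-2k}$, where $y_k^2=k/(1+\sigma+\beta/k)$. Hence the number of steps needed for a fixed small accuracy has exact order $\sigma^{1/3}+\beta^{1/4}$. The cube root is forced by a scalar example with two regimes and a random terminal weight. The fourth root is forced by a deterministic example with $D=0$, whose dimension and number of regimes grow with $k$. The lower bound extends to every scheme that passes information along one transition of the chain per step.
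\end{abstract}

\section{Introduction}
Stochastic linear-quadratic (LQ, for short) control is one of the few parts of stochastic control in which optimal feedbacks can be written down, and this accounts for its wide use in finance and engineering. The feedback is expressed through a Riccati equation, so both the theory and the computation come down to solving that equation.

Wonham \cite{Wonham} treated deterministic coefficients. Bismut \cite{Bismut} found that random coefficients turn the Riccati equation into a backward stochastic differential equation which is quadratic in its martingale integrand. Special cases were solved by Bismut and by Peng \cite{Peng}, and the general case with standard weights by Tang \cite{Tang03,Tang15}. Zhang, Dong and Meng \cite{ZDM} extended the theory to Poisson jumps.

When the coefficients also depend on a Markov chain, one obtains a system with one equation for each regime, called the extended stochastic Riccati equation (ESRE, for short). Hu, Shi and Xu \cite{HSX} solved it for a scalar state. Wen, Li, Xiong and Zhang \cite{WLXZ} proved solvability in every dimension for uniformly convex costs. Chen and Luo \cite{CL} gave a constructive approach. They start from the cost $P_0$ of the zero control, and obtain $P_{k+1}$ by solving one ordinary stochastic Riccati equation in each regime, with the other regimes frozen at $P_k$. They prove that this monotone sequence converges to a solution if $e^{-q_{ii}t}|DR^{-1}D^{\top}|$ is sufficiently small, and they give no rate. Here $B$ and $D$ multiply the control in the drift and in the diffusion, $R$ is the control weight, and $(q_{ij})$ is the generator of the chain.

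Uncoupled Riccati iterations, and their interpretation as control problems ended at stopping times, appear for discrete-time Markov jump systems in do Val, Geromel and Costa \cite{dVGC}. Factorial error bounds are classical for iterations of Picard--Lindel\"of type on a finite interval, see Nevanlinna \cite{Nev}. Recently Huang, Shao, Wang and Zhang \cite{HSWZ} proved geometric convergence of a different monotone iteration, for scalar cone-constrained problems without switching. We know of no earlier lower bound for the iteration of \cite{CL}.

The purpose of this paper is to find how far the convergence result of \cite{CL} can be improved. Let $\sigma$ and $\beta$ bound $DR^{-1}D^{\top}$ and $BR^{-1}B^{\top}$, so that large values mean cheap control. Keep the horizon and the bounds on the other data fixed. The classical Gronwall argument, once combined with the control interpretation, already removes the smallness condition, and it guarantees a fixed accuracy after $O(\sigma+\beta)$ steps (Lemma \ref{le-fixed}). We show that the true worst-case number of steps, over all dimensions and numbers of regimes, has order
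\[
\sigma^{1/3}+\beta^{1/4}.
\]
More generally, we find this number up to constant factors, jointly in $\sigma\ge0$, $\beta\ge1$ and every sufficiently small accuracy.

The mechanism is as follows. The iterate $P_k$ is the optimal cost when the control is switched off at the $k$-th jump of the chain. One might therefore expect the error to be comparable to the probability of $k$ jumps. But an optimal controller may make the state very large for a short time, accepting a small risk that the regime changes meanwhile. If the regime does change, the controller takes the same risk again. In this way a fixed fraction of the expected cost can be carried by paths with very many jumps. In our examples each of $k$ rounds loses only a fraction of order $\sqrt{k/\sigma}$, or $k/\sqrt\beta$, of the cost carried into it. For the upper bound we construct a concave Lyapunov function of the state and the adjoint process, which shows that such a loss is unavoidable. A continuation in the control weight then makes the prefactor independent of $\sigma$ and $\beta$.

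Section 2 contains the setting and the main results. The upper bound is proved in Section 3. The examples are constructed in Section 4, where the corollaries are also derived.

\section{Setting of the problem and main results}
Fix $T>0$ and $K\ge1$. Throughout, $c$ and $L$ denote positive constants which depend only on $T$ and $K$ and may change from line to line. We write $\|\cdot\|$ for the operator norm of a matrix. For a matrix process $U(t,i)$, we write $\|U\|_\infty$ for the essential supremum of $\|U(t,i)\|$ over times, regimes and sample points.

Let $W$ be a one-dimensional Brownian motion with augmented filtration $(\mathcal F^W_t)$, and put $\E_t=\E[\,\cdot\mid\mathcal F^W_t]$. Let $\alpha$ be an independent Markov chain with generator $(q_{ij})$ on a set $\mathcal M$ of $\ell$ regimes. Given $(t,i,x)\in[0,T]\times\mathcal M\times\mathbb R^n$, consider the state equation
\begin{equation}\label{state}
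dX=(AX+Bu)\,ds+(CX+Du)\,dW,\qquad X(t)=x,\quad\alpha_t=i,
\end{equation}
and the cost
\begin{equation}\label{cost}
J(t,i,x;u)=\E_t\Big[\la G(\alpha_T)X(T),X(T)\ra+\int_t^T\big(\la QX,X\ra+\la Ru,u\ra\big)ds\Big].
\end{equation}
Along a trajectory, omitted arguments are $(s,\alpha_s)$. An $\mathbb R^m$-valued control is admissible if it is square integrable and progressively measurable for the filtration generated by $W$ and $(\alpha_s)_{s\ge t}$. We denote by $N_s$ the number of jumps of $\alpha$ in $(t,s]$, and by $\tau_k$ the time of the $k$-th jump. We make two assumptions.

\medskip\noindent
$(\mathscr A1)$ For each $i$, the processes $A,B,C,D,Q,R$ are bounded and $\mathcal F^W$-progressively measurable, and $G(i)$ is bounded and $\mathcal F^W_T$-measurable. The weights are symmetric, with $Q\ge0$, $G\ge0$ and $R\ge\delta I$ for some $\delta>0$.

\medskip\noindent
$(\mathscr A2)$ For all $t$ and $i$,
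\[
\|A\|,\ \|C\|,\ \|Q\|,\ \|G\|,\ -q_{ii}\ \le K,\qquad\|DR^{-1}D^{\top}\|\le\sigma,\qquad\|BR^{-1}B^{\top}\|\le\beta.
\]

\noindent
Let $\mathscr C(\sigma,\beta)$ be the class of all problems satisfying $(\mathscr A1)$ and $(\mathscr A2)$, with $n,m,\ell$ and $\delta$ arbitrary.

\subsection{The Riccati system and its iteration}
For symmetric matrices $p\ge0$ and $\lambda$, and with the coefficients taken at $(t,i)$, set
\begin{gather*}
\widehat R=R+D^{\top}pD,\qquad\Theta=-\widehat R^{-1}(B^{\top}p+D^{\top}pC+D^{\top}\lambda),\\
F(t,i,p,\lambda)=pA+A^{\top}p+C^{\top}pC+\lambda C+C^{\top}\lambda+Q-\Theta^{\top}\widehat R\Theta.
\end{gather*}
The ESRE is the system
\begin{equation}\label{ESRE}
dP(t,i)=-\Big[F(t,i,P(t,i),\Lambda(t,i))+\sum_{j}q_{ij}P(t,j)\Big]dt+\Lambda(t,i)\,dW,\qquad P(T,i)=G(i).
\end{equation}

\begin{definition}
A solution of \eqref{ESRE} is an $\mathcal F^W$-adapted pair $(P,\Lambda)$ of symmetric matrix processes satisfying \eqref{ESRE}, such that $P$ is continuous, bounded and nonnegative, and $\E\int_0^T\|\Lambda(t,i)\|^2dt<\infty$ for all $i$.
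\end{definition}

We use the theorem of Tang \cite{Tang03,Tang15}: \emph{if $\ell=1$ and $(\mathscr A1)$ holds, then \eqref{ESRE} has a unique solution.}

Put $\bar p(t)=Ke^{(K+1)^2(T-t)}$ and $\bar p_0=\bar p(0)$. Let $\mathcal P$ be the set of continuous $\mathcal F^W$-adapted families $U=(U(t,i))$ with $0\le U(t,i)\le\bar p(t)I$. For $U\in\mathcal P$, define $\T U=\widetilde U$ by
\begin{equation}\label{iter}
d\widetilde U(t,i)=-\Big[F(t,i,\widetilde U(t,i),\widetilde\Lambda(t,i))+q_{ii}\widetilde U(t,i)+\sum_{j\ne i}q_{ij}U(t,j)\Big]dt+\widetilde\Lambda(t,i)\,dW,
\end{equation}
with $\widetilde U(T,i)=G(i)$. Tang's theorem applies to each of these equations, with $A+\frac12q_{ii}I$ in place of $A$ and $Q+\sum_{j\ne i}q_{ij}U(\cdot,j)$ in place of $Q$. Let $P_0$ solve the linear system obtained from \eqref{ESRE} by setting $B=D=0$. We shall see that $P_0\in\mathcal P$ and that $\T$ preserves $\mathcal P$. Then
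\[
P_k=\T^kP_0
\]
is the sequence of \cite{CL}, where it is written for $e^{q_{ii}t}P_k(t,i)$.

\begin{remark}
In \cite{CL} the cost may contain a cross term $2\la SX,u\ra$ with $Q\ge S^{\top}R^{-1}S$. Taking $u+R^{-1}SX$ as the new control removes it. This changes $A,C,Q$, but leaves the ESRE and $\T$ unchanged. Theorem \ref{th-upper} below then applies, provided $K$ bounds both the old and the new coefficients.
\end{remark}

\subsection{Main results}
Define
\begin{equation}\label{yk}
y_k=y_k(\sigma,\beta)=\Big(\frac{k}{1+\sigma+\beta/k}\Big)^{1/2}.
\end{equation}
The first theorem gives a rate of convergence with no smallness condition. Its existence statement is not new, see \cite{WLXZ}.

\begin{theorem}\label{th-upper}
Let $\sigma\ge0$ and $\beta\ge1$. For every problem in $\mathscr C(\sigma,\beta)$, ESRE \eqref{ESRE} has a unique solution $(P,\Lambda)$, and
\begin{equation}\label{upper}
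\|\T^kU-P\|_\infty\le L(1+cy_k)^{-2k}\qquad\text{for all }U\in\mathcal P,\ k\ge1.
\end{equation}
In particular this bound holds for $\|P_k-P\|_\infty$.
\end{theorem}

The second theorem shows that only the two constants in \eqref{upper} can be improved.

\begin{theorem}\label{th-lower}
Let $\sigma\ge0$, $\beta\ge1$ and $k\ge1$. There are a problem in $\mathscr C(\sigma,\beta)$ and a regime $i$ such that
\begin{equation}\label{lower}
\|P_k(0,i)-P(0,i)\|\ge c(1+Ly_k)^{-2k}.
\end{equation}
Moreover, the following special examples exist in $\mathscr C(\sigma,\beta)$.
\begin{itemize}
\item[(i)] If $\sigma\ge112$, there is a problem with $n=m=1$, $\ell=2$, $A=B=C=Q=0$ and only $G$ random, for which the error is at least $c(1+L\sqrt{k/\sigma})^{-2k}$.
\item[(ii)] If $\beta\ge\beta_0k$, where $\beta_0=12\pi^2e^T/T$, there is a problem with deterministic coefficients, $m=1$, $n=\ell=k+2$ and $A=C=D=Q=0$, for which the error is at least $c(1+Lk/\sqrt\beta)^{-2k}$.
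\end{itemize}
\end{theorem}

Let $k(\varepsilon)$ be the least $k\ge1$ such that $\|P_k-P\|_\infty\le\varepsilon$ for all problems in $\mathscr C(\sigma,\beta)$. The symbol $\asymp$ denotes equality up to factors depending only on $T$ and $K$.

\begin{corollary}\label{co-steps}
There is $\varepsilon_0=\varepsilon_0(T,K)>0$ such that for $\sigma\ge0$, $\beta\ge1$ and $0<\varepsilon\le\varepsilon_0$, with $\mu=\log(1/\varepsilon)$,
\[
k(\varepsilon)\asymp\frac{\mu}{\log(1+w)},\qquad w=\min\Big\{\Big(\frac{\mu}{1+\sigma}\Big)^{1/3},\Big(\frac{\mu^2}{\beta}\Big)^{1/4}\Big\}.
\]
In particular, if $\mu\le\max\{1+\sigma,\sqrt\beta\}$, then $k(\varepsilon)\asymp(1+\sigma)^{1/3}\mu^{2/3}+\beta^{1/4}\mu^{1/2}$.
\end{corollary}

The obstruction lies in the ESRE itself. Say that two problems \emph{agree to depth $k$ at $i$} if they have the same dimensions and generator, and the same coefficients in every regime that can be reached from $i$ in fewer than $k$ jumps.

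\begin{corollary}\label{co-local}
Let $\sigma\ge0$, $\beta\ge1$ and $k\ge1$. If two problems in $\mathscr C(\sigma,\beta)$ agree to depth $k$ at $i$, their solutions satisfy $\|P(t,i)-P'(t,i)\|\le L(1+cy_k)^{-2k}$. For some such pair, $\|P(0,i)-P'(0,i)\|\ge c(1+Ly_k)^{-2k}$. Consequently, any approximation of $P(0,i)$ which takes the same value on problems that agree to depth $k$ at $i$ has worst-case error at least $\frac c2(1+Ly_k)^{-2k}$ on $\mathscr C(\sigma,\beta)$.
\end{corollary}

Thus the order in Corollary \ref{co-steps} cannot be improved by relaxation, extrapolation or any other scheme in which each regime starts from its own data and consults only its neighbours at each step. The corollary does not cover sequential sweeps through the regimes, or methods that solve a coupled linear system at each step.

\section{Convergence rate of the iteration}
In this section the problem belongs to $\mathscr C(\sigma,\beta)$. The lemmas hold for all $\sigma\ge0$ and $\beta>0$. We write $\dr\xi=b$ if $\xi-\int b\,ds$ is a local martingale. By $(\mathscr A2)$ we have $|Bu|^2\le\beta\la Ru,u\ra$ and $|Du|^2\le\sigma\la Ru,u\ra$. Hence for every admissible control and every number $\omega>0$,
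\begin{equation}\label{driftX}
\dr|X|^2\le(4K^2+\omega)|X|^2+\kappa_\omega\la Ru,u\ra,\qquad\kappa_\omega=2\sigma+\beta/\omega.
\end{equation}

\subsection{Auxiliary control problems}
The arguments of this subsection are standard. For $U\in\mathcal P$, let
\begin{align*}
J_k(u;U)=\E_t\Big[&\int_t^{\tau_k\wedge T}\big(\la QX,X\ra+\la Ru,u\ra\big)ds\\
&+1_{\{\tau_k>T\}}\la GX,X\ra(T)+1_{\{\tau_k\le T\}}\la UX,X\ra(\tau_k)\Big].
\end{align*}

\begin{lemma}\label{le-ver}
The map $\T$ is order preserving and maps $\mathcal P$ into itself. For $U\in\mathcal P$ and $k\ge1$,
\[
\la(\T^kU)(t,i)x,x\ra=\min_uJ_k(u;U).
\]
If $(P,\Lambda)$ solves \eqref{ESRE}, then $\la P(t,i)x,x\ra=\min_uJ(t,i,x;u)$, and the feedback $u^*=\Theta X$ formed from $(P,\Lambda)$ is admissible and optimal.
\end{lemma}
\begin{proof}
The iterates $U_r=\T^rU$ are well defined, bounded and nonnegative by Tang's theorem. Before $\tau_k$, form $\widehat R$ and $\Theta$ from $U_{k-N_s}(s,\alpha_s)$ and its martingale integrand. The compensator of the jumps of $\la U_{k-N}X,X\ra$ cancels the terms of \eqref{iter} that involve the generator. It\^o's formula and completion of the square give, on $[t,\tau_k\wedge T]$,
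\begin{equation}\label{square}
\dr\la U_{k-N}X,X\ra=-\la QX,X\ra-\la Ru,u\ra+\la\widehat R(u-\Theta X),u-\Theta X\ra.
\end{equation}
For admissible $u$ we have $\E\sup|X|^2<\infty$. Localization then yields
\[
J_k(u;U)=\la U_k(t,i)x,x\ra+\E_t\int_t^{\tau_k\wedge T}\la\widehat R(u-\Theta X),u-\Theta X\ra\,ds.
\]
The choice $u=\Theta X1_{[t,\tau_k)}$ turns \eqref{state} into a linear equation whose coefficients have square integrable paths. It has a unique continuous solution \cite[Chapter V]{Protter}. Localizing \eqref{square} and dropping nonnegative terms gives $\E_t\int\la Ru,u\ra ds\le\la U_k(t,i)x,x\ra$. So this control is admissible and attains the minimum. The proof for $J$ is the same, without stopping.

The formula with $k=1$ shows that $\T$ is order preserving. For $u=0$ the process $\bar p|X|^2+\int\la QX,X\ra ds$ is a supermartingale, since $\bar p'+(2K+K^2)\bar p+K\le0$. Thus $J_1(0;U)\le\bar p(t)|x|^2$, and $\T U\in\mathcal P$.
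\end{proof}

\begin{lemma}\label{le-fixed}
ESRE \eqref{ESRE} has a unique solution. We have $P,P_0\in\mathcal P$, and
\begin{equation}\label{gronwall}
\|\T^kU-P\|_\infty\le\bar p_0\,[L(1+\sigma+\beta)]^k/k!\qquad(U\in\mathcal P).
\end{equation}
Moreover $P\le P_{k+1}\le P_k$, and
\begin{equation}\label{galerkin}
\la(P_k-P)(t,i)x,x\ra\ge\E_t\int_{\tau_k\wedge T}^T\la Ru^*,u^*\ra\,ds.
\end{equation}
\end{lemma}
\begin{proof}
Let $U,U'\in\mathcal P$, and let $u$ minimize $J_1(\cdot\,;U')$ and vanish after $\tau_1$. Then $\E_t\int\la Ru,u\ra ds\le\bar p_0|x|^2$, so \eqref{driftX} gives $\E_t|X(s)|^2\le L(1+\sigma+\beta)|x|^2$. Write $\|\cdot\|_{s}$ for the supremum norm over $[s,T]$. Since the jump rate is at most $K$,
\begin{align*}
\la(\T U-\T U')(t,i)x,x\ra&\le\E_t\big[\la(U-U')X,X\ra(\tau_1);\,\tau_1\le T\big]\\
&\le L(1+\sigma+\beta)|x|^2\int_t^T\|U-U'\|_s\,ds.
\end{align*}
The same holds with $U$ and $U'$ exchanged. Iterating, we see that a power of $\T$ is a contraction of the complete space $\mathcal P$, and that the fixed point $P$ of $\T$ satisfies \eqref{gronwall}. This fixed point solves \eqref{ESRE}, and uniqueness follows from Lemma \ref{le-ver}. The case $B=D=0$ gives $P_0\in\mathcal P$.

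If $u=0$ after $\tau_k$, then $\la P_0X,X\ra+\int\la QX,X\ra ds$ is a martingale after $\tau_k$, so $J(t,i,x;u)=J_k(u;P_0)$. Hence $\la P_k(t,i)x,x\ra$ is the minimum of $J$ over such controls (with $\tau_0=t$). This proves the ordering. Finally, $J$ is quadratic in $u$ and minimal at $u^*$, so
\[
J(t,i,x;u)-J(t,i,x;u^*)=J(t,i,0;u-u^*)\ge\E_t\int_t^T\la R(u-u^*),u-u^*\ra\,ds.
\]
This gives \eqref{galerkin}.
\end{proof}

We will also need to view the iterates as exact solutions of larger systems. Fix $k\ge1$. The \emph{unfolded problem} has regimes $(i,r)\in\mathcal M\times\{0,\dots,k\}$, and we call $r$ the layer. Regime $(i,r)$ carries the coefficients of $i$. For $j\ne i$, the chain jumps from $(i,r)$ to $(j,\min\{r+1,k\})$ at rate $q_{ij}$.

\begin{lemma}\label{le-unfold}
On layer $0$, the solution of the ESRE of the unfolded problem equals $P$. It equals $P_k$ if we set $B=D=0$ on layer $k$, and it equals $\T^k0$ if instead we set $Q=G=0$ on layer $k$. All three problems belong to $\mathscr C(\sigma,\beta)$. If $\widehat\T$ is the iteration map of any of them, then layer $0$ of $\widehat\T^k\widehat U$ is obtained by applying $\T^k$ to layer $k$ of $\widehat U$.
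\end{lemma}
\begin{proof}
The bounds in $(\mathscr A2)$ are clearly preserved. By \eqref{iter}, for $r<k$, layer $r$ of $\widehat\T\widehat U$ is $\T$ applied to layer $r+1$ of $\widehat U$. This proves the last statement. Layer $k$ is a closed system, whose solution in the three cases is $P$, $P_0$ and $0$. Now apply the last statement to the fixed point of $\widehat\T$.
\end{proof}

\subsection{The optimal state at the switching times}
We begin with an elementary inequality.

\begin{lemma}\label{le-f}
Let $0<\theta\le\frac12$, $g>0$ and $f(\xi)=\xi^{1-\theta}(1+\xi)^\theta$. For all $\xi,\eta>0$,
\[
(1+\theta)f(\eta)-f(\xi)-f'(\xi)(\eta-\xi)-g(\eta-\xi)^2\le(24\theta+96\theta^2/g)f(\xi).
\]
\end{lemma}
\begin{proof}
The function $f$ is concave and increasing, and $f(\xi)/\xi=(1+1/\xi)^\theta$ is decreasing and at least $1$. By concavity the left side is at most $\theta f(\eta)-g(\eta-\xi)^2$.

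If $\eta\le24\xi$, this is at most $24\theta f(\xi)$.

If $\eta>24\xi\ge1$, then $f(\eta)\le2\eta$ and $\eta-\xi\ge\eta/2$. We get at most $2\theta\eta-g\eta^2/4\le4\theta^2/g\le96\theta^2f(\xi)/g$.

If $\eta>24\xi$ and $24\xi<1$, then $1+1/\xi\ge12(1+1/\eta)$. Since $1-\theta\ge4^{-\theta}$,
\[
f'(\xi)\ge(1-\theta)(1+1/\xi)^\theta\ge3^\theta(1+1/\eta)^\theta\ge(1+\theta)f(\eta)/\eta.
\]
As $f(\xi)\ge\xi f'(\xi)$, the left side of the asserted inequality is nonpositive in this case.
\end{proof}

The next lemma is the main estimate of the paper.

\begin{lemma}\label{le-main}
Let $X$ be the optimal state started at $(t,i,x)$. Put $a=1/(2\sigma+\beta)$ and $M=P+aI$. For all $k\ge1$,
\begin{equation}\label{main1}
\E_t\big[\la MX,X\ra(\tau_k);\,\tau_k\le T\big]\le Le^{-ck\min\{y_k,1\}}\la M(t,i)x,x\ra.
\end{equation}
If $y_k\ge1$, then also
\begin{equation}\label{main2}
\E_t\big[|X(\tau_k)|^2;\,\tau_k\le T\big]\le(L/y_k)^{2k}|x|^2.
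\end{equation}
\end{lemma}
\begin{proof}
Write $u=u^*$ and $q_j=q_{\alpha_sj}$. Sums run over $j\ne\alpha_s$, so $\sum q_j\le K$. A superscript $j$ denotes the value that a process would take if the chain jumped to $j$ at the current time. We use the following principle. Suppose that $\Xi\ge0$, and that for constants $z\ge1$ and $\psi\ge0$,
\begin{equation}\label{tilt}
\dr\Xi+(z-1)\sum q_j\Xi^j\le\psi\Xi.
\end{equation}
The left side equals $z^{-N}\dr(z^N\Xi)$. So $e^{-\psi s}z^{N_s}\Xi(s)$ is a nonnegative local supermartingale, and
\begin{equation}\label{tilt2}
\E_t[\Xi(\tau_k);\,\tau_k\le T]\le e^{\psi T}z^{-k}\Xi(t).
\end{equation}

\step{1}{Reduction to two scalar processes}
Let $Y=PX$ and $Z=\Lambda X+P(CX+Du)$. By \eqref{ESRE} and $u=\Theta X$, the process $Y$ has diffusion coefficient $Z$, and
\[
\dr Y=-(A^{\top}Y+C^{\top}Z+QX),\qquad\dr\la X,Y\ra=-\la QX,X\ra-\la Ru,u\ra.
\]
We have $|Z|^2-2\la CY,Z\ra\ge-K^2|Y|^2$ and $2\la Y,QX\ra\le K|Y|^2+\la QX,X\ra$. Therefore
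\[
\dr|Y|^2\ge-(3K+K^2)|Y|^2-\la QX,X\ra+\sum q_j|Y^j-Y|^2.
\]
Put $\gamma(s)=(2\bar p_0)^{-1}e^{-(3K+K^2)(T-s)}\le\frac12$ and $\gamma_0=\gamma(0)$. Fix $\epsilon>0$, which will tend to $0$ at the end, and define
\[
\phi=\epsilon+\la X,Y\ra-\gamma|Y|^2,\qquad\rho=\epsilon+|X|^2.
\]
Since $0\le\gamma P\le\frac12I$ in every regime,
\begin{equation}\label{sandwich}
\tfrac12\la PX,X\ra\le\phi-\epsilon\le\la PX,X\ra,\qquad0<\phi\le\bar p_0\rho,\qquad0<\phi^j\le\bar p_0\rho.
\end{equation}
For the same reason $|X-\gamma(Y+Y^j)|\le|X|$. As $\phi^j-\phi=\la X-\gamma(Y+Y^j),Y^j-Y\ra$, it follows that $(\phi^j-\phi)^2\le\rho|Y^j-Y|^2$. Together with \eqref{driftX}, this gives for every $\omega>0$
\begin{equation}\label{two}
\dr\phi\le-\la Ru,u\ra-\frac{\gamma_0}{\rho}\sum q_j(\phi^j-\phi)^2,\qquad\dr\rho\le(4K^2+\omega)\rho+\kappa_\omega\la Ru,u\ra.
\end{equation}
Note that $\rho$ has no jumps.

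\step{2}{A concave Lyapunov function}
Let $0<\theta\le\frac12$ and $b=1/(\theta\kappa_\omega)$. With $f$ as in Lemma \ref{le-f}, set
\[
V=v(\phi,\rho)=\phi^{1-\theta}(\phi+b\rho)^\theta=b\rho\,f\Big(\frac{\phi}{b\rho}\Big).
\]
The function $v$ is smooth and concave on the open quadrant. We have $v_\phi=f'\ge1$, because $f$ is concave and $f(\xi)\ge\xi$. Direct differentiation gives $0\le v_\rho\le1/\kappa_\omega$ and $\rho v_\rho\le\theta v$. By It\^o's formula and concavity,
\[
\dr V\le v_\phi\dr\phi+v_\rho\dr\rho+\sum q_j\big[V^j-V-v_\phi(\phi^j-\phi)\big].
\]
Insert \eqref{two}. The terms containing $\la Ru,u\ra$ have a nonpositive sum, so
\begin{align*}
\dr V+\theta\sum q_jV^j&\le\theta(4K^2+\omega)V+\sum q_j\Big[(1+\theta)V^j-V-v_\phi(\phi^j-\phi)-\frac{\gamma_0}{\rho}(\phi^j-\phi)^2\Big]\\
&\le\big[\theta(4K^2+\omega)+24K\theta+96K\theta^3\kappa_\omega/\gamma_0\big]V.
\end{align*}
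The last line is Lemma \ref{le-f} with $\xi=\phi/(b\rho)$, $\eta=\phi^j/(b\rho)$ and $g=\gamma_0b$. The third power of $\theta$ in front of $\kappa_\omega$ is the source of the cube root.

Next let $H=\phi+a\rho$. Since $a=1/\kappa_1$, \eqref{two} with $\omega=1$ gives $\dr H\le(4K^2+1)H$. Also $H^j\le V^j+H$, because $\phi^j\le V^j$. Hence $\Xi=V+H$ satisfies \eqref{tilt} with
\[
z=1+\theta/2,\qquad\psi=L_1(1+\theta^3\kappa_\omega)+\theta\omega,
\]
where $L_1$ depends only on $T$ and $K$.

\step{3}{Proof of \eqref{main1}}
We have $b/a=\kappa_1/(\theta\kappa_\omega)\le(1+\omega)/\theta$ and $\theta^{-\theta}\le2$. So $V\le((1+\omega)/\theta)^\theta H\le2e^{\theta\omega}H$. Also $z\ge e^{3\theta/8}$. Choose $\omega=k/(8(T+1))$. Then \eqref{tilt2} gives
\[
\E_t[H(\tau_k);\,\tau_k\le T]\le3e^{L_1T}\exp\big(L_1T\theta^3\kappa_\omega-\theta k/4\big)H(t).
\]
By \eqref{yk}, $\kappa_\omega\le8(T+1)k/y_k^2$. Take $\theta=c_1\min\{y_k,1\}$, where $c_1\le\frac12$ and $64L_1T(T+1)c_1^2\le1$. The exponent is then at most $-\theta k/8$. Letting $\epsilon\to0$ and using \eqref{sandwich}, we obtain \eqref{main1}.

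\step{4}{Proof of \eqref{main2}}
Let $\kappa=2k/y_k^2$, so that $\kappa\ge\max\{\kappa_k,2\}$, and take $\Xi=\kappa\phi+\rho$. By \eqref{two} with $\omega=k$, we have $\dr\Xi\le(4K^2+k)\Xi$. By \eqref{sandwich}, $\Xi^j\le2\kappa\bar p_0\rho\le2\kappa\bar p_0\Xi$. Thus \eqref{tilt} holds with $z=y_k^2$ and $\psi=4K^2+k+4K\bar p_0k\le Lk$. Finally, $\Xi\ge|X|^2$ and $\Xi(t)\le4k\bar p_0(\epsilon+|x|^2)$. So \eqref{tilt2} gives \eqref{main2}.
\end{proof}

\subsection{The uniform error bound}
Applying \eqref{main1} directly would leave a prefactor of order $\sigma+\beta$. To remove it, we compare the iterates with problems in which control is more expensive, and halve the price of control repeatedly. Errors are measured relative to the shifted matrix $P+aI$. A shifted relative distance is also used, for a different iteration, in \cite{HSWZ}.

\begin{proof}[Proof of Theorem \ref{th-upper}]
Existence and uniqueness are in Lemma \ref{le-fixed}. We prove \eqref{upper} in four steps.

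\step{1}{Comparison with more expensive controls}
For an integer $\nu\ge0$, replace $R$ by $2^\nu R$. The new problem belongs to $\mathscr C(2^{-\nu}\sigma,2^{-\nu}\beta)$. Let $P^{(\nu)}$ be its solution and $X^{(\nu)}$ its optimal state. Use its optimal control in $J_k(\cdot\,;U)$. All costs are nonnegative, so Lemma \ref{le-ver} gives
\begin{equation}\label{compare}
\la(\T^kU-P^{(\nu)})(t,i)x,x\ra\le\E_t\big[\la UX^{(\nu)},X^{(\nu)}\ra(\tau_k);\,\tau_k\le T\big],\qquad U\in\mathcal P.
\end{equation}
Put $M_\nu=P^{(\nu)}+2^\nu aI$ and $y_k^{(\nu)}=y_k(2^{-\nu}\sigma,2^{-\nu}\beta)$. Doubling $R$ at most doubles the cost, so $M_{\nu+1}\le2M_\nu$. By \eqref{compare} and \eqref{main1},
\begin{equation}\label{stage}
U\in\mathcal P,\quad U\le4M_\nu\quad\Longrightarrow\quad\T^kU\le P^{(\nu)}+Le^{-ck\min\{y_k^{(\nu)},1\}}M_\nu.
\end{equation}

\step{2}{Continuation in the control weight}
Observe that
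\begin{equation}\label{ky}
(ky_k)^{-2}=(1+\sigma)k^{-3}+\beta k^{-4}.
\end{equation}
Hence, for a large enough $L_2=L_2(T,K)$, the factor in front of $M_\nu$ in \eqref{stage} is at most $1$ when $k$ equals
\[
k_\nu=\big\lceil L_2\big(1+(2^{-\nu}\sigma)^{1/3}+(2^{-\nu}\beta)^{1/4}\big)\big\rceil.
\]
So for $\nu\ge1$, the bound $U\le4M_\nu$ implies $\T^{k_\nu}U\le2M_\nu\le4M_{\nu-1}$. Every $U\in\mathcal P$ satisfies $U\le M_{\nu_0}$, where $\nu_0=\lceil\log_2(\bar p_0/a)\rceil$. Therefore
\[
\T^{k_*}U\le4M_0,\qquad k_*=\sum_{\nu=1}^{\nu_0}k_\nu\le L(\sigma^{1/3}+\beta^{1/4}).
\]
Here we summed two geometric series, and used $\beta\ge1$ to absorb $\nu_0$.

Suppose $k>2k_*$. Then $k'=k-k_*$ satisfies $k'\ge k/2$ and $y_{k'}\ge y_k/2$. Apply \eqref{stage} to $\T^{k_*}U$, with $\nu=0$ and $k'$ steps. Since $M_0\le(\bar p_0+1)I$, we get
\begin{equation}\label{moderate}
\T^kU-P\le Le^{-ck\min\{y_k,1\}}I.
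\end{equation}
If $k\le2k_*$, then $ky_k\le L$ by \eqref{ky}, and \eqref{moderate} follows from $\T^kU\le\bar p_0I$.

\step{3}{The bound from above}
By \eqref{compare} with $\nu=0$ and \eqref{main2}, there is $L_3=L_3(T,K)\ge1$ such that $\T^kU-P\le\bar p_0(L_3/y_k)^{2k}I$ whenever $y_k\ge1$. If $y_k\ge2L_3$, we use this bound and $y_k/L_3\ge1+y_k/(2L_3)$. If $y_k<2L_3$, we use \eqref{moderate}, the inequality $\min\{y_k,1\}\ge y_k/(2L_3)$, and $e^{-s}\le(1+s)^{-1}$. In both cases,
\begin{equation}\label{onesided}
\T^kU-P\le L(1+cy_k)^{-2k}I.
\end{equation}

\step{4}{The bound from below}
The constants in \eqref{onesided} do not depend on the number of regimes. Apply it to the unfolded problem with $Q=G=0$ on layer $k$, starting from the family that equals $P$ on every layer. By Lemma \ref{le-unfold}, on layer $0$ it reads $P-\T^k0\le L(1+cy_k)^{-2k}I$. Since $\T^kU\ge\T^k0$, the proof is complete.
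\end{proof}

\begin{remark}\label{re-scalar}
Suppose that $n=1$, and that either $D=0$ or the coefficients are deterministic. Then $D^{\top}\Lambda=0$, so the optimal pair satisfies $-PX(B+CD)u=\la\widehat Ru,u\ra\ge P|Du|^2$, and $u=0$ where $P=0$. It follows that $\dr|X|^2\le(2K+K^2)|X|^2$. Using \eqref{tilt2} with $\Xi=|X|^2$ and $z=k$, and then \eqref{compare}, we get $0\le P_k-P\le(L/k)^k$ for all $\sigma$ and $\beta$. So the scalar example below must have random coefficients, and the example with $D=0$ must be multi-dimensional.
\end{remark}

\section{Examples and lower bounds}
All nonzero switching rates in this section equal $1$.

\subsection{A scalar example with a random terminal weight}
\begin{proof}[Proof of Theorem \ref{th-lower}(i)]
We construct the problem, reduce it to a scalar recursion, and then estimate the recursion.

\step{1}{Construction}
Let $\mathcal M=\{1,2\}$, $q_{12}=q_{21}=1$, $A=B=C=Q=0$ and $R=a$, where now $a=1/\sigma\le1/112$. Put
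\[
h=\frac{\min\{T,1/2\}}{k+1}\le\frac14,\qquad t_j=jh,
\]
and take $0<\epsilon<h/2$. Round $j\in\{0,\dots,k\}$ consists of the two windows $I_j=[t_j,t_j+\epsilon)$ and $I_j'=[t_j+\epsilon,t_j+2\epsilon)$. Let $\Gamma_j$ and $\Gamma_j'$ be events determined by the increments of $W$ over $I_j$ and $I'_j$, with probabilities $\theta_j$ and $\frac12$ respectively. The numbers $\theta_j\in[0,\frac12]$ are chosen in Step 3 and do not depend on $\epsilon$. Put $\Omega_j=\Gamma_0\cap\dots\cap\Gamma_{j-1}$, with $\Omega_0$ the whole space. In both regimes let
\[
G=\sum_{j=0}^k1_{\Omega_j\cap\Gamma_j^c\cap\Gamma_j'}.
\]
Thus, the first time that some $\Gamma_j$ fails, a fair coin decides whether $G$ is $0$ or $1$.

Let $i_j=1$ for even $j$ and $i_j=2$ for odd $j$. Set $D(t,i)=1$ if $t\in I_j$, or if $t\in I_j'$ and $i\ne i_j$. Set $D=0$ otherwise. So $i_j$ is the regime in which the coin of round $j$ cannot be hedged. The problem belongs to $\mathscr C(\sigma,\beta)$.

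\step{2}{The limit of short windows}
Write $P_\infty=P$. By Lemma \ref{le-fixed}, $0\le P\le P_r\le P_0=\E_t[G]\le1$. Once the value of $G$ is known, all $P_r$ equal $G$. Indeed, $P_0=G$ from then on, and $P\ge G$ by Jensen's inequality, since $X$ is a martingale.

For $1\le r\le\infty$, equation \eqref{iter} reads
\[
dP_r(t,i)=\Big[\frac{D(t,i)\Lambda_r(t,i)^2}{a+P_r(t,i)}+P_r(t,i)-P_{r-1}(t,3-i)\Big]dt+\Lambda_r(t,i)\,dW.
\]
On a window where $D(\cdot,i)=0$, the drift of $P_r(\cdot,i)$ is bounded by $1$. On a window where $D(\cdot,i)=1$, It\^o's formula shows that the drift of $1/(a+P_r(\cdot,i))$ is bounded by $a^{-2}$. So over each window the corresponding process is a martingale up to a uniform error $O(\epsilon)$. On $[t_j+2\epsilon,t_{j+1}]$ we have $D=0$ in both regimes, and $P_{(r-N_s)^+}(s,\alpha_s)$ is a martingale.

By backward induction on $j$, there are constants $\pi_r(j,i)$ such that $P_r(t_j,i)-\pi_r(j,i)\to0$ uniformly on $\Omega_j$ as $\epsilon\to0$. They are given by $\pi_r(k+1,i)=0$, by $\pi_0(j,i)=\E[G\mid\Omega_j]$, and for $1\le r\le\infty$ by
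\begin{equation}\label{rec}
\frac1{a+\pi_r(j,i)}=\frac{1-\theta_j}{a+\chi(j,i)}+\frac{\theta_j}{a+\pi_r^+(j,i)},\qquad\pi_r^+(j,i)=\E\big[\pi_{(r-N_h)^+}(j+1,\alpha_h)\big].
\end{equation}
In the last expectation the chain starts from $i$ at time $0$. The number $\chi(j,i)$ is the limiting value just before the coin is tossed. Thus $\chi(j,i_j)=\frac12$, while for $i\ne i_j$,
\[
\frac1{a+\chi(j,i)}=\frac12\Big(\frac1a+\frac1{1+a}\Big)\ge\frac1{2a}.
\]

\step{3}{Choice of the probabilities}
Since $\theta_j\le\frac12$, \eqref{rec} gives $\pi_\infty(j,i)\le3a$ for $i\ne i_j$. Write $b_j=\pi_\infty(j,i_j)$ and $b_j^+=\pi^+_\infty(j,i_j)$. We have $i_j\ne i_{j+1}$, and the probability of a jump in time $h$ is at most $h$. Hence
\begin{equation}\label{bplus}
b_j^+\le3a+hb_{j+1}.
\end{equation}
Let $\zeta=\sqrt{a/h}$ and $p=\min\{\frac18,\zeta\}$. Our bounds on $a$ and $h$ give $p\ge14a$. We choose $\theta_k,\dots,\theta_0$ in turn so that
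\[
b_k=\dots=b_1=p,\qquad b_0=\tfrac18.
\]
This is possible by continuity. The choice $\theta_j=0$ gives $b_j=\frac12$. The choice $\theta_j=\frac12$ gives $b_j\le a+2b_j^+\le7a+p/2\le p$, by \eqref{rec} and \eqref{bplus}. The resulting $\theta_j$ are positive.

\step{4}{Propagation of the error}
Put $d_j=\pi_{k-j}(j,i_j)-b_j$, and for $j<k$ put $d_j^+=\pi^+_{k-j}(j,i_j)-b_j^+$. Then $d_k=(1-\theta_k)/2-p\ge\frac18$. Since $\pi_r\ge\pi_\infty$, keeping only the event $N_h=1$ gives
\begin{equation}\label{dplus}
d_j^+\ge he^{-h}d_{j+1}.
\end{equation}
Subtracting the two relevant instances of \eqref{rec}, we find
\[
\frac{d_j}{a+b_j+d_j}=w_j\,\frac{d_j^+}{a+b_j^++d_j^+},
\]
where
\[
w_j=\theta_j\frac{a+b_j}{a+b_j^+}=1-(1-\theta_j)\frac{a+b_j}{a+1/2}\ge1-3b_j.
\]
In particular all $d_j$ are positive. Let $\eta_j=1+(a+b_j)/d_j$. Then $\eta_k\le3$, and \eqref{bplus} and \eqref{dplus} yield
\[
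\eta_j=\frac1{w_j}\Big(1+\frac{a+b_j^+}{d_j^+}\Big)\le\frac{e^h}{1-3b_j}\Big(1+\frac{4a}{hp}\Big)\eta_{j+1}.
\]
We have $(1-3p)^{-1}\le1+5p$. Checking the cases $p=\zeta$ and $p=\frac18<\zeta$ separately gives
\[
(1+5p)(1+4\zeta^2/p)\le(1+8\zeta)^2.
\]
As $(1-3b_0)^{-1}\le2$ and $e^{kh}\le2$, we obtain $\eta_0\le12(1+8\zeta)^{2k}$. Hence $d_0\ge b_0/\eta_0\ge\frac1{96}(1+8\zeta)^{-2k}$. For sufficiently small $\epsilon$, therefore,
\[
P_k(0,1)-P(0,1)\ge\frac1{100}\Big(1+8\sqrt{\frac{k+1}{\sigma\min\{T,1/2\}}}\,\Big)^{-2k}.\qedhere
\]
\end{proof}

\begin{remark}
One problem can serve for all $k$, at the price of a factor $k^{-2}$ and a random $D$. Set $D=0$ on $[0,T/2]$, and use $W(T/2)$ to select an integer $k\ge1$ with probability $1/(k(k+1))$. On $[T/2,T]$, run the example for the selected integer. Keeping only the event that the chain does not jump before $T/2$, we get for every $k\ge1$
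\[
(P_k-P)(0,1)\ge e^{-T/2}\,\E[(P_k-P)(T/2,1)]\ge ck^{-2}\big(1+L\sqrt{k/\sigma}\big)^{-2k}.
\]
\end{remark}

\subsection{A deterministic example with uncontrolled diffusion}
This example has $D=0$, so it satisfies the smallness condition of \cite{CL}.

\begin{proof}[Proof of Theorem \ref{th-lower}(ii)]
In regime $j$ the controller will be able to reduce the $j$-th coordinate, but only by making the next coordinate large for a short time.

\step{1}{Construction}
The regimes are $0,\dots,k+1$. The chain jumps from $j$ to $j+1$ at rate $1$, and $k+1$ is absorbing. Let $e_0,\dots,e_{k+1}$ be the standard basis of $\mathbb R^{k+2}$. Put
\[
h=\frac T{k+1},\quad t_j=jh,\quad\epsilon=\frac{2e^T(1+2T)}{\beta},\quad b=\frac{\epsilon\pi^2}{h^2},\quad p=\frac{\sqrt b}{1+2\sqrt b}.
\]
Let $p_0=\frac12$, $p_1=\dots=p_k=p$ and $p_{k+1}=0$. For $0\le j\le k$ and $0\le s\le h$, define
\[
w_j(s)=\lambda_j\sin\frac{\pi s}h,\qquad g_j(s)=\epsilon\dot w_j(s)+p_{j+1}\int_s^hw_j,
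\]
where $\lambda_j>0$ is determined by $\frac h2\lambda_j^2(b+p_{j+1})=1/p_j-1$. Set $A=C=D=Q=0$ and $R(t)=\epsilon e^{-(T-t)}$. For $j\le k$, set
\[
G(j)=e_je_j^{\top},\qquad B(t,j)=\big(g_j(t-t_j)e_j+e_{j+1}\big)1_{[t_j,t_{j+1})}(t).
\]
In regime $k+1$, set $B=G=0$.

We have $|g_j|\le\frac{2h}\pi\lambda_j(b+p_{j+1})$ and $p_{j+1}\le p\le p_j$. So
\[
g_j^2\le h\,\frac{b+p_{j+1}}{p_j}\le h(1+\sqrt b+2b)\le h(2+3b).
\]
Using $\beta\ge\beta_0k$, we get $\|BR^{-1}B^{\top}\|\le e^T[(1+2h)/\epsilon+3\pi^2/h]\le\beta$. The problem belongs to $\mathscr C(0,\beta)$.

\step{2}{The optimal control}
The solution $P$ is deterministic, because $\T$ preserves deterministic families. Also $P(t,j)e_l=0$ for $l<j$, since the zero control has zero cost from $(t,j,e_l)$. We claim that
\begin{equation}\label{claim}
\la P(t,j)e_j,e_j\ra=e^{-(T-t)}p_j\qquad\text{for }t\le t_j.
\end{equation}
This is clear for $j=k+1$. Assume it for $j+1$, and start from $(t,j,e_j)$ with $t\le t_j$.

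Since $P=\T P$, the optimal feedback minimizes $J_1(\cdot\,;P)$. Until the first jump it is a deterministic function of time, which vanishes outside $[t_j,t_{j+1})$. Write any control of this kind as $u(t_j+s)=\dot v(s)$, where $v\in H^1(0,h)$ and $v(0)=0$. Then $v$ is the $e_{j+1}$-coordinate of the state. Averaging over the exponential jump time gives
\begin{equation}\label{J1}
e^{T-t}J_1(u;P)=\int_0^h(\epsilon\dot v^2+p_{j+1}v^2)\,ds+c_jv(h)^2+\Big(1+\int_0^hg_j\dot v\,ds\Big)^2,
\end{equation}
where $c_j=\int_{t_{j+1}}^Te^{T-s}\la P(s,j+1)e_{j+1},e_{j+1}\ra ds\ge0$.

The first two terms on the right of \eqref{J1} are the square of a Hilbert norm $\|v\|_j$, with inner product $(\cdot,\cdot)_j$. Since $v(0)=w_j(h)=0$, integration by parts gives $\int_0^hg_j\dot v\,ds=(w_j,v)_j$. Moreover $\|w_j\|_j^2=1/p_j-1$. Thus the right side of \eqref{J1} equals $\|v\|_j^2+(1+(w_j,v)_j)^2$. Its unique minimizer is $v=-p_jw_j$, and its minimum is $p_j$. This proves \eqref{claim}. At the minimizer,
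\begin{equation}\label{split}
\int_0^hp_{j+1}v^2ds=p_j(1-p_j)\frac{p_{j+1}}{b+p_{j+1}},\qquad\int_0^h\epsilon\dot v^2ds=p_j(1-p_j)\frac{b}{b+p_{j+1}}.
\end{equation}

\step{3}{The cost carried through $k$ jumps}
Let $X$ be the optimal state from $(0,0,e_0)$. Put $\mathcal V_j=\E[\la PX,X\ra(\tau_j);\,\tau_j\le t_j]$, where $\tau_0=0$. Then $\mathcal V_0=e^{-T}/2$. The vector $X(\tau_j)$ lies in the span of $e_0,\dots,e_j$, and only its $e_j$-coordinate affects the later control and cost. By linearity, the strong Markov property of the chain and \eqref{split},
\[
\mathcal V_{j+1}\ge(1-p_j)\frac{p}{b+p}\,\mathcal V_j\quad(j<k),\qquad\E\int_{\tau_k\wedge T}^TR(u^*)^2ds\ge(1-p_k)\mathcal V_k.
\]
Now
\[
(1-p)\frac p{b+p}=\frac{1+\sqrt b}{(1+2\sqrt b)(1+\sqrt b+2b)}\ge(1+2\sqrt b)^{-2}.
\]
So \eqref{galerkin} gives
\[
\la(P_k-P)(0,0)e_0,e_0\ra\ge\tfrac14e^{-T}(1+2\sqrt b)^{-2k}.
\]
Since $\sqrt b\le Lk/\sqrt\beta$, the proof is complete.
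\end{proof}

\subsection{The general lower bound and its consequences}
\begin{proof}[Proof of \eqref{lower}]
Take $n=m=1$ and two regimes, both with $B=R=G=1$ and $A=C=D=Q=0$. This problem belongs to $\mathscr C(0,1)$. From $x=1$ at time $0$, the optimal control is the constant $-1/(1+T)$. By \eqref{galerkin} and $(k+1)!\le(2k)^k$,
\[
(P_k-P)(0,1)\ge\frac1{(1+T)^2}\int_0^T\mathbb P(N_s\ge k)\,ds\ge\frac{e^{-T}T^{k+1}}{(1+T)^2(k+1)!}\ge c(1+L\sqrt k)^{-2k}.
\]
After enlarging $L$, this example also gives the bound of (i) when $0<\sigma<112$, and the bound of (ii) when $\beta<\beta_0k$. So for each finite $y\in\{\sqrt k,\sqrt{k/\sigma},k/\sqrt\beta\}$, some problem in $\mathscr C(\sigma,\beta)$ has error at least $c(1+Ly)^{-2k}$. Since $y_k^{-2}=1/k+\sigma/k+\beta/k^2$, the least of these numbers $y$ is at most $\sqrt3\,y_k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co-steps}]
Define $y_k$ by \eqref{yk} for real $k>0$, and let $\Phi(k)=k\log(1+y_k)$. Then $\Phi(k)/k$ is increasing. By the two theorems and the concavity of the logarithm, the worst error after $k$ steps lies between $ce^{-L\Phi(k)}$ and $Le^{-c\Phi(k)}$.

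Assume $\mu\ge1$. Put $l=\log(1+w)$ and $k^\circ=\mu/l\ge1$. We have
\[
y_{k^\circ}^{-2}=\frac{(1+\sigma)l}{\mu}+\frac{\beta l^2}{\mu^2}.
\]
By the definition of $w$ and the inequality $l\le w$, this lies between $l^2w^{-4}$ and $2w^{-2}$. Since $l\ge w/(1+w)$, we get $w/2\le y_{k^\circ}\le w(1+w)$. Hence $\mu/2\le\Phi(k^\circ)\le2\mu$.

It follows that $\Phi(k)\ge\mu k/(2k^\circ)$ for $k\ge k^\circ$, and that $\Phi(k)\le2\mu k/k^\circ$ for $k\le k^\circ$. So the worst error is at most $\varepsilon$ when $k/k^\circ$ exceeds a large constant. When $k/k^\circ$ is below a small constant, it is at least $c\sqrt\varepsilon$, which exceeds $\varepsilon$ if $\varepsilon_0$ is small. Thus $k(\varepsilon)\asymp k^\circ$. The last assertion is the case $w\le1$, in which $l\asymp w$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co-local}]
By \eqref{iter} and induction, $(\T^k0)(\cdot,i)$ is the same for two problems that agree to depth $k$ at $i$. Theorem \ref{th-upper}, applied to both, gives the first assertion.

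For the second, take the problem and the regime $i$ in \eqref{lower}. Consider the unfolded problem, and its variant with $B=D=0$ on layer $k$. They agree to depth $k$ at $(i,0)$. By Lemma \ref{le-unfold}, their solutions there are $P(\cdot,i)$ and $P_k(\cdot,i)$. A common approximation must miss one of the two by at least half of their distance.
\end{proof}

\begin{remark}
We have not determined the best constants in \eqref{upper} and \eqref{lower}, or their dependence on the switching rates. We also do not know whether the order $\beta^{1/4}$ is attained when $n$ and $\ell$ are fixed.
\end{remark}

\end{document}
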